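\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.5in,textheight=9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{fact}[definition]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\xn}{x_{\mathrm{nuc}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\be}{be}

\title{Sharp Convergence Rates of the Entropic Least Core\\to the Nucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic least core (ELC) assigns credit to the players of a coalitional game by minimizing a smoothed maximum excess. Kera, Yamauchi, and Nagarajan proved that this payoff tends to the nucleolus as the temperature $\eta$ vanishes. However, convergence alone does not say which temperature is low enough. In this study, we give error bounds that hold at every temperature and depend only on the number $n$ of players, together with matching examples. The worst-case distance to the nucleolus is $n^{(1/2+o(1))n}\eta$ over all games, $2^{\Theta(n)}\eta$ over convex games, and $\Theta(n\log n)\,\eta$ over the contextual-distractor games for which ELC was proposed. We also show that, in every game, the ELC payoff is the exact nucleolus of a game whose values differ by at most $(1/4+o(1))\,\eta\,n\log n$. The constant $1/4$ is optimal.
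\end{abstract}

\section{Introduction}

Game-theoretic attribution treats features or training examples as players and divides a model's output among them. The least core does so by making the largest underpayment to a coalition as small as possible \citep{maschler1979,yan2021}. It can reveal \emph{contextual distractors}, which are mildly helpful in most coalitions and very harmful in a few valuable ones \citep{nagarajan2026}. Because the least core may contain many payoffs, an explanation also needs a selector. The classical one is the nucleolus \citep{schmeidler1969}.

\citet{kera2026} proposed the entropic least core (ELC) as a way to approximate this selector. ELC minimizes a log-sum-exp of the excesses at a temperature $\eta>0$. Their main proposition states that the minimizer $x_\eta$ is unique, that its largest excess is within $\eta\log(2^n-2)$ of optimal, and that it converges to the nucleolus $\xn$ as $\eta\to0$.

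However, the quantitative part of that proposition concerns only the largest excess, which is the same for all least-core payoffs. The part that identifies the selector has no rate. The general theory of exponential penalties does not supply a uniform one: its expansions have instance-dependent constants and thresholds \citep{cominetti1994}, and over general polytopes of a fixed dimension convergence can be arbitrarily slow \citep{abernethy2024}.

In this study, we prove that coalitional games do admit a uniform rate, and we determine how it grows with $n$ (Table~\ref{tab:rates}). Our contributions are as follows:
\begin{itemize}
\item We show that the whole ELC path, including its endpoint $\xn$, is Lipschitz in the temperature with constant $n^{(1/2+o(1))n}$. Games with three values attain this order, and reweighting the coalitions cannot lower it (Theorem~\ref{thm:rate}).
\item We show that $x_\eta$ is always the exact nucleolus of a nearby game, and we find the worst-case size of the required perturbation with its leading constant (Theorem~\ref{thm:backward}).
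\item We determine the order of the error in two structured classes. It is singly exponential for convex games (Theorem~\ref{thm:convex}). It is $\Theta(n\log n)\,\eta$ for contextual-distractor games, whose nucleolus we obtain in closed form (Theorem~\ref{thm:distractor}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Worst-case value of $\norm{x_\eta-\xn}_\infty/\eta$ with $n$ players. The constant $\kappa_m=m^{(1/2+o(1))m}$ is defined in Section~\ref{sec:kappa}.}
\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
Games & Lower bound & Upper bound\\
\midrule
All & $\frac12\kappa_{n-2}\log2$ & $\frac12\kappa_{n-1}\log(2^n\kappa_{n-1})$\\[2pt]
Convex & $(4^{\lfloor(n-2)/10\rfloor}-1)\log2$ & $3n2^n$\\[2pt]
Contextual-distractor & $(\frac14-o(1))\,n\log n$ & $O(n\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\citet{kera2026} derived convergence of ELC from the exponential-penalty theorem of \citet{alvarez2000}. For a fixed linear program, \citet{cominetti1994} expanded the penalty trajectory as its limit plus a term linear in $\eta$ and an exponentially small remainder. An asymptotic $O(\eta)$ error for each fixed game is therefore known. \citet{weed2018} gave explicit bounds for the entropy-penalized program, whose variables in our setting are the coalition weights rather than the payoffs. \citet{abernethy2024} proved a uniform rate for the two worst components of an exponential-loss minimizer, and showed that none exists for the other components, even over line segments. Our bounds cover the entire payoff by using the zero--one structure of coalitions. In a related direction, \citet{harris2026} bounded the effect of errors in coalition values on the largest excess of a least-core payoff.

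Our proofs combine several existing ideas. The weight-independent bound for least squares is that of \citet{bental1990}; \citet{vavasis1996} used bounds of this kind to study interior-point paths. Circuit decompositions and their condition numbers are surveyed by \citet{ekbatani2022}. Our general lower bounds rest on the ill-conditioned matrices of \citet{alon1997}, who also related them to indecomposable regular hypergraphs, close relatives of minimal balanced collections. For convex games we make the uncrossing and reduction argument of \citet{maschler1972} quantitative, working from a root as in connectivity arguments going back to \citet{lovasz1973}. For distractor games we use an approximate form of the pairwise consistency by which \citet{aumann1985} characterized the Talmud rule.

\section{Preliminaries}

A game on $N=\{1,\ldots,n\}$, $n\ge2$, is a function $v:2^N\to\R$ with $v(\emptyset)=0$. Put $\cS=2^N\setminus\{\emptyset,N\}$ and $M=|\cS|$. For $x\in\R^n$, let $x(S)=\sum_{i\in S}x_i$ and $e_S(x)=v(S)-x(S)$. The payoff $x$ is \emph{efficient} if $x(N)=v(N)$. Efficient payoffs differ by elements of $\cZ=\{d\in\R^n:d(N)=0\}$. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

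\subsection{Nucleolus and balanced collections}

The nucleolus $\xn(v)$ is the efficient payoff whose excesses, listed in decreasing order, are lexicographically smallest. As in \citet{kera2026}, individual rationality is not imposed, so this is strictly the prenucleolus.

\begin{definition}[Balanced collection]
A vector $c\in\R^{\cS}$ is a \emph{dependency} if $\sum_Sc_S\,d(S)=0$ for all $d\in\cZ$. A subset of $\cS$ is \emph{balanced} if it is the support of a nonnegative dependency.
\end{definition}

The empty collection, complementary pairs, and unions of balanced collections are balanced. The all-ones vector is a dependency.

\begin{fact}[Kohlberg's criterion; \citealp{kohlberg1971,peleg2007}]\label{fact:kohlberg}
An efficient $x$ equals $\xn(v)$ if and only if $\{S\in\cS:e_S(x)\ge t\}$ is balanced for every $t\in\R$.
\end{fact}

\subsection{Entropic least core}

\begin{fact}[ELC properties; \citealp{kera2026}]\label{fact:elc}
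For $\eta>0$, the function $\eta\log\sum_{S\in\cS}\exp(e_S(x)/\eta)$ has a unique minimizer $x_\eta(v)$ among efficient payoffs. Its largest excess exceeds the least-core value by at most $\eta\log M$, and $x_\eta(v)\to\xn(v)$ as $\eta\to0^+$.
\end{fact}

We set $x_0(v):=\xn(v)$. By first-order optimality, an efficient $x$ equals $x_\eta$ exactly when
\begin{equation}\label{eq:stationary}
u=(u_S)_{S\in\cS},\quad u_S:=\exp(e_S(x)/\eta),\quad\text{is a dependency}.
\end{equation}
In particular, for distinct players $i,j$,
\begin{equation}\label{eq:pair}
\sum_{S:\,i\in S,\ j\notin S}u_S=\sum_{S:\,j\in S,\ i\notin S}u_S.
\end{equation}
Adding an additive game to $v$ translates $x_\eta$ and $\xn$ by the same vector. Also, $x_{t\eta}(tv)=tx_\eta(v)$ for $t>0$. Hence, over a class of games closed under positive scaling, the supremum of $\norm{x_\eta-\xn}_\infty/\eta$ is the same at every temperature. We call it the \emph{rate constant} of the class.

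\subsection{Inverses of zero--one matrices}\label{sec:kappa}

Over all invertible $A\in\{0,1\}^{m\times m}$, let $\chi_m$ be the largest absolute entry of $A^{-1}$, and let $\kappa_m$ be the largest absolute row sum of $A^{-1}$. By transposition, $\kappa_m$ also bounds absolute column sums. Clearly $\chi_m\le\kappa_m\le m\chi_m$.

\begin{fact}[\citealp{alon1997}]\label{fact:av}
$\chi_m=m^{(1/2+o(1))m}$. The same therefore holds for $\kappa_m$.
\end{fact}

Throughout, we write
\[
L_n:=\tfrac12\log(M\kappa_{n-1})=(\tfrac14+o(1))\,n\log n.
\]

\section{Convergence in general games}

\subsection{A uniform rate}

The following theorem replaces the limit in Fact~\ref{fact:elc} by a bound valid along the entire path. It also covers weighted variants: for a positive reference distribution $w$ on $\cS$, let $x^w_\eta$ minimize $\sum_Sw_S\exp(e_S(x)/\eta)$ over efficient payoffs.

\begin{theorem}[Uniform rate]\label{thm:rate}
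The following hold, with $n\ge3$ in statements 2 and 3.
\begin{enumerate}
\item For all games with $v(N)=v'(N)$ and all $\eta,\eta'\ge0$,
\[
\norm{x_\eta(v)-x_{\eta'}(v')}_\infty\le\kappa_{n-1}\bigl(\norm{v-v'}_\infty+L_n|\eta-\eta'|\bigr).
\]
In particular, $\norm{x_\eta-\xn}_\infty\le\kappa_{n-1}L_n\,\eta$.
\item There is a game with values in $\{-1,0,1\}$ for which
\[
\liminf_{\eta\to0^+}\frac{\norm{x_\eta-\xn}_\infty}{\eta}\ge\frac{\log2}{2}\,\kappa_{n-2}.
\]
In the same game, $\norm{x_\eta-\xn}_1\ge\min\{\frac12,\frac14\kappa_{n-2}\eta\}$ whenever $0<\eta\le1/(2\log(12M\kappa_{n-2}))$.
\item For every positive $w$, some game with values in $\{-1,0,1\}$ satisfies
\[
\liminf_{\eta\to0^+}\frac{\norm{x^w_\eta-\xn}_\infty}{\eta}\ge\frac{\log2}{4}\,\kappa_{n-2}.
\]
\end{enumerate}
Consequently, the rate constant of all $n$-player games is $n^{(1/2+o(1))n}$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Statement 1 needs no bound on the values and no gap between excess levels. Together with statement 2, it settles how far one must anneal. For $\delta<1/2$, the temperature below which the $\ell_1$ error is at most $\delta$ in all games with values in $[-1,1]$ is $\delta\,n^{-(1/2+o(1))n}$. For the largest excess alone, $\eta=\delta/n$ suffices. Statement 3 shows that no weighting chosen independently of the game removes this difference.

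\subsection{Backward error}

A payoff can be far from the nucleolus and still be the correct answer for slightly different coalition values. The next definition measures this, as is customary in numerical analysis.

\begin{definition}[Backward error]
For an efficient payoff $x$, let
\[
\be_v(x):=\inf\{\norm{v'-v}_\infty:\ v'(N)=v(N),\ \xn(v')=x\}.
\]
\end{definition}

For $S\in\cS$, let $\beta_S(x)$ be the maximum of $\min_{T\in\mathcal B}e_T(x)$ over balanced collections $\mathcal B$ containing $S$.

\begin{theorem}[Backward error of ELC]\label{thm:backward}
For $n\ge2$ and $\eta>0$, the following hold.
\begin{enumerate}
\item For every game and efficient $x$, the infimum is attained, and
\[
\be_v(x)=\tfrac12\max_{S\in\cS}\bigl(e_S(x)-\beta_S(x)\bigr).
\]
\item For every game, $\be_v(x_\eta(v))\le L_n\eta$.
\item $\sup_v\be_v(x_\eta(v))\ge\frac12\eta\log\chi_{n-1}$.
\end{enumerate}
Consequently, the worst-case backward error of ELC is $(\frac14+o(1))\,\eta\,n\log n$.
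\end{theorem}

The proof is in Appendix~\ref{app:backward}. If coalition values are known only to within $\delta$, then at $\eta\le\delta/L_n$ ELC returns the nucleolus of a game consistent with the data. This guarantee covers every level of the lexicographic order, at a cost of a factor $O(\log n)$ over the bound $\eta\log M$ for the first level.

\paragraph{Inexact minimizers.}
Theorem~\ref{thm:rate} with $\eta=\eta'=0$ gives $\norm{x-\xn}_\infty\le\kappa_{n-1}\be_v(x)$ for every efficient $x$. Statement 1 thus provides an error certificate for the output of any solver.

\section{Convex games}

A game is \emph{convex} if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$. Let $s_{ij}(x)$ be the largest excess of a coalition containing $i$ but not $j$. The \emph{$\varepsilon$-prekernel} consists of the efficient payoffs with $|s_{ij}(x)-s_{ji}(x)|\le\varepsilon$ for all $i\ne j$. Each side of \eqref{eq:pair} has $2^{n-2}$ terms, so $x_\eta$ lies in the $(n\eta)$-prekernel. In the limit, $\xn$ lies in the $0$-prekernel.

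\begin{theorem}[Rate for convex games]\label{thm:convex}
For $n\ge2$, the following hold.
\begin{enumerate}
\item The $\varepsilon$-prekernel of a convex game has $\ell_\infty$ diameter at most $3\cdot2^n\varepsilon$. In particular, $\norm{x_\eta-\xn}_\infty\le3n2^n\eta$.
\item There is a convex game with
\[
\liminf_{\eta\to0^+}\frac{\norm{x_\eta-\xn}_\infty}{\eta}\ge\bigl(4^{\lfloor(n-2)/10\rfloor}-1\bigr)\log2.
\]
\end{enumerate}
Consequently, the rate constant of convex games is $2^{\Theta(n)}$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. For $\varepsilon=0$, statement 1 recovers the uniqueness of the prekernel of a convex game \citep{maschler1972}. Statement 2 shows that convexity is not enough for a polynomial rate.

\section{Contextual-distractor games}

We now turn to the family in which \citet{kera2026} evaluated ELC. Fix disjoint nonempty sets $U$ of useful players and $D$ of distractors, with all other players neutral. For an integer $1\le\tau\le|U|$ and positive parameters $m_i,a_j,h_j,b$, let
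\begin{equation}\label{eq:game}
v(S)=m(S\cap U)+a(S\cap D)+\mathbf1[|S\cap U|\ge\tau]\,\bigl(b-h(S\cap D)\bigr)_+ .
\end{equation}
Write $p=|U|$, $H=h(D)$, and $\bar b=(b-H)_+$.

\begin{definition}[Talmud rule; \citealp{aumann1985}]
For $E\in[0,H]$, define $t(E)\in\R^D$ by
\[
t_j(E)=\begin{cases}\min\{\theta,h_j/2\},&E\le H/2,\\ h_j-\min\{\theta,h_j/2\},&E\ge H/2,\end{cases}
\]
where $\theta\ge0$ is chosen so that the coordinates sum to $E$.
\end{definition}

Every coordinate is nondecreasing in $E$, so $\norm{t(E)-t(E')}_1=|E-E'|$.

\begin{theorem}[Rate for contextual-distractor games]\label{thm:distractor}
Let $E^*=\min\{H,(pb-\tau\bar b)/(p+\tau)\}$.
\begin{enumerate}
\item The nucleolus of \eqref{eq:game} pays $m_i+(E^*+\bar b)/p$ to $i\in U$, pays $a_j-t_j(E^*)$ to $j\in D$, and pays zero to neutral players.
\item For all parameters and all $\eta>0$, $\norm{x_\eta-\xn}_1=O(\eta\,n\log n)$.
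\item For $n\ge3$, some game of the form \eqref{eq:game} satisfies
\[
\liminf_{\eta\to0^+}\frac{\norm{x_\eta-\xn}_\infty}{\eta}\ge\tfrac12\bigl(\lceil n/2\rceil-1\bigr)\log\lfloor n/2\rfloor.
\]
\end{enumerate}
Consequently, the rate constant of these games is $\Theta(n\log n)$.
\end{theorem}

The proof is in Appendix~\ref{app:distractor}. In this family, a temperature of order $\delta/(n\log n)$ preserves every sign and pairwise ranking that the nucleolus exhibits with margin $\delta$. As a check on statement 1, the six-player example of \citet{kera2026} has $p=\tau=4$, $b=h_j=60$, and $a_j=5$. Then $E^*=30$, which gives their reported offset $7.5$ for useful players and payoff $-10$ for distractors.

\section{Conclusion}

We turned the convergence of ELC to the nucleolus into error bounds that hold at every temperature, and gave examples of matching order. Polynomially small temperatures always yield the nucleolus of a nearby game. They also yield accurate payoffs in contextual-distractor games, but not in general or convex games.

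\paragraph{Limitations and future work.}
Our rates concern the exact minimizer with all coalitions present. We do not bound the number of gradient steps needed to approach it, and we do not treat coalition sampling. For convex games, our bounds place the base of the exponential between $4^{1/10}$ and $2$ but do not determine it.

\appendix

\section{Proofs for general games}

This section proves Theorems~\ref{thm:rate} and~\ref{thm:backward}. Both upper bounds split the weights in \eqref{eq:stationary} into dependencies whose positive entries have comparable size.

\subsection{Least squares and circuits}

The two lemmas below are standard \citep{bental1990,ekbatani2022}; we include proofs to fix the constants. Choose a player $r$ and use $(d_i)_{i\ne r}$ as coordinates on $\cZ$. The functional $d\mapsto d(S)$ is represented by the indicator of $S$ if $r\notin S$, and by minus the indicator of $N\setminus S$ otherwise. These rows form an $M\times(n-1)$ matrix $\Gamma$ of full column rank. Up to row signs, each invertible square submatrix $\Gamma_B$ with $n-1$ rows is a zero--one matrix. Thus the absolute row and column sums of $\Gamma_B^{-1}$ are at most $\kappa_{n-1}$.

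\begin{lemma}[Weighted least squares]\label{lem:wls}
Let $u\in\R^{\cS}$ be positive. For each $g\in\R^{\cS}$ there is a unique $d=R_u(g)\in\cZ$ such that $(u_S(g_S-d(S)))_S$ is a dependency. The map $R_u$ is linear, and $\norm{R_u(g)}_\infty\le\kappa_{n-1}\norm g_\infty$.
\end{lemma}

\begin{proof}
The condition is the nonsingular system $\Gamma^\top\mathrm{diag}(u)\Gamma d=\Gamma^\top\mathrm{diag}(u)g$. Cramer's rule and the Cauchy--Binet formula give
\[
d=\frac{\sum_B\pi_B\,\Gamma_B^{-1}g_B}{\sum_B\pi_B},\qquad\pi_B=(\det\Gamma_B)^2\prod_{S\in B}u_S,
\]
where $B$ ranges over row bases. This bounds $|d_i|$ for $i\ne r$. A different choice of $r$ covers the remaining player.
\end{proof}

\begin{lemma}[Circuit decomposition]\label{lem:circuit}
Every nonnegative dependency $u$ is a sum of at most $M$ nonzero nonnegative dependencies, in each of which any two positive entries have ratio at most $\kappa_{n-1}$.
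\end{lemma}

\begin{proof}
If $u\ne0$, take a nonzero nonnegative dependency $c$ with minimal support inside that of $u$. No nonzero dependency has support strictly inside that of $c$: adding a suitable multiple of it to $c$ would shrink the support while keeping $c$ nonnegative and nonzero. Hence, for $S$ in the support of $c$, the other rows of the support are independent. Extend them to a basis $B$. The numbers $-c_T/c_S$, $T\ne S$, are then coordinates of the row $\Gamma_S$ in this basis, that is, entries of $\Gamma_S\Gamma_B^{-1}$. Since $\Gamma_S$ has entries in $\{-1,0,1\}$, they are at most $\kappa_{n-1}$ in absolute value.

Subtract from $u$ the largest multiple of $c$ that keeps it nonnegative, and repeat. Each step removes a coalition from the support.
\end{proof}

\subsection{The uniform rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textbf{Lipschitz bound (statement 1).}
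By Fact~\ref{fact:elc} we may assume $\eta,\eta'>0$. Move along the segment from $(v,\eta)$ to $(v',\eta')$, parametrized by $[0,1]$. The equation $\Gamma^\top u=0$ has nonsingular Jacobian $-\eta^{-1}\Gamma^\top\mathrm{diag}(u)\Gamma$ with respect to the payoff, so the minimizer $x$ is smooth along the segment. Differentiating $\eta\log u_S=v(S)-x(S)$ gives
\[
\eta\,\dot u_S=u_S\bigl(\dot v(S)-\dot\eta\log u_S-\dot x(S)\bigr).
\]
Here $\dot u$ is a dependency and $\dot x\in\cZ$. Therefore
\[
\dot x=R_u(\dot v)-\dot\eta\,R_u(\log u).
\]
Lemma~\ref{lem:wls} bounds the first term. The vector $\log u$ may be arbitrarily large, so for the second term we show that it is close to the kernel of $R_u$.

Write $u=\sum_kc^k$ as in Lemma~\ref{lem:circuit}. Let $t_k$ be the logarithm of the smallest positive entry of $c^k$, and set $g_S=\sum_kt_kc^k_S/u_S$. The vector $(u_S(g_S+L_n))_S=\sum_k(t_k+L_n)c^k$ is a dependency, so $R_u(g+L_n\mathbf1)=0$. For fixed $S$, the numbers $q_k=c^k_S/u_S$ form a probability vector, and
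\[
\log u_S-g_S=\sum_{k:\,q_k>0}q_k\log\frac1{q_k}+\sum_{k:\,q_k>0}q_k\bigl(\log c^k_S-t_k\bigr).
\]
The first sum lies in $[0,\log M]$ and the second in $[0,\log\kappa_{n-1}]$. Thus $\norm{\log u-g-L_n\mathbf1}_\infty\le L_n$, and $\norm{R_u(\log u)}_\infty\le\kappa_{n-1}L_n$. Integrating $\dot x$ proves the statement.

\medskip\noindent\textbf{A slowly converging game (statement 2).}
Put $m=n-2$ and $\kappa=\kappa_m$. Choose $A\in\{0,1\}^{m\times m}$ and $i$ with $\sum_k|(A^{-1})_{ik}|=\kappa$. Let $B_1,\ldots,B_m\subseteq\{1,\ldots,m\}$ be the supports of the rows of $A$. Let $\sigma_k$ be the sign of $(A^{-1})_{ik}$, taken as $+1$ at zero. For every $x$,
\begin{equation}\label{eq:amplify}
x_i=\sum_k|(A^{-1})_{ik}|\,\sigma_kx(B_k).
\end{equation}
Name the remaining players $a$ and $r$, and let $W=N\setminus\{a\}$. Set $P_k=B_k$ if $\sigma_k=1$ and $P_k=W\setminus B_k$ otherwise. Define $v(N)=0$,
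\[
v(\{a\})=v(W)=1,\qquad v(P_k)=v(P_k\cup\{a\})=v(N\setminus P_k)=0\quad(1\le k\le m),
\]
and $v=-1$ on the rest of $\cS$. The listed coalitions are distinct, because the sets $B_k$ and $W\setminus B_k$ are $2m$ distinct nonempty proper subsets of $W$. The collections
\begin{equation}\label{eq:groups}
\{\{a\},W\},\qquad\{P_k,N\setminus P_k\},\qquad\{P_k\cup\{a\},N\setminus P_k,W\}
\end{equation}
are balanced with unit weights. Fact~\ref{fact:kohlberg} therefore gives $\xn=0$.

Let $x=x_\eta$ and suppose that $\norm x_1\le1/2$. Since $x(N)=0$, we have $|x(S)|\le1/4$ for every $S$. Thus $\eta\log u_S$ is within $1/4$ of $v(S)$. Put $\alpha=x_a/\eta$ and $\rho=M\kappa e^{-1/(2\eta)}$.

Equation \eqref{eq:pair} for $a,r$ gives $|u_{\{a\}}-u_W|\le Me^{1/(4\eta)}$. Both weights are at least $e^{3/(4\eta)}$, and their ratio is $e^{-2\alpha}$. Hence $|\alpha|\le\rho/2$.

For each $k$, define $d\in\cZ$ by $d_a=0$, with $(d_1,\ldots,d_m)$ equal to $\sigma_k$ times the $k$th column of $A^{-1}$. Then $d(P_l)=\mathbf1[l=k]$, $d(W)=0$, and $|d(S)|\le\kappa$ for all $S$. Testing \eqref{eq:stationary} against $d$ yields
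\[
|u_{P_k}+u_{P_k\cup\{a\}}-u_{N\setminus P_k}|\le M\kappa e^{-3/(4\eta)}.
\]
Each weight on the left is at least $e^{-1/(4\eta)}$. Taking the logarithm of the ratio gives
\[
\bigl|\log(1+e^{-\alpha})-2x(P_k)/\eta\bigr|\le\rho.
\]
Now $\log(1+e^{-\alpha})\ge\log2-\alpha/2$, and
\begin{equation}\label{eq:sign}
\sigma_kx(B_k)=x(P_k)+\mathbf1[\sigma_k=-1]\,x_a.
\end{equation}
So $\sigma_kx(B_k)/\eta\ge\frac12\log2-\frac98\rho$ for every $k$, and \eqref{eq:amplify} gives
\[
x_i\ge\bigl(\tfrac12\log2-\tfrac98\rho\bigr)\kappa\eta.
\]
In the stated temperature range, $\rho\le1/12$ and the bracket exceeds $1/4$. This proves the $\ell_1$ bound. As $\eta\to0$, the assumption $\norm x_1\le1/2$ eventually holds and $\rho\to0$, which proves the limit bound.

\medskip\noindent\textbf{Reference weights (statement 3).}
We have $x^w_\eta(v)=x_\eta(v+\eta\log w)$, where $v(N)$ is unchanged. This payoff tends to $\xn(v)$ by statement 1. In the game above, the same two tests now give
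\[
\alpha\to\alpha_0:=\frac12\log\frac{w_{\{a\}}}{w_W},\qquad
\frac{x^w_\eta(P_k)}{\eta}\to\frac12\log\frac{w_{P_k}+w_{P_k\cup\{a\}}e^{-\alpha_0}}{w_{N\setminus P_k}}.
\]
Form a second game as follows. For each $k$, take whichever of $P_k$ and $P_k\cup\{a\}$ contributes the larger term to the numerator, and lower its value to $-1$. The nucleolus is still zero by \eqref{eq:groups}. The same limits hold with that term deleted, so the second limit drops by at least $\frac12\log2$. By \eqref{eq:amplify} and \eqref{eq:sign}, the limits of $(x^w_\eta)_i/\eta$ in the two games differ by at least $\frac12\kappa\log2$. One of them is therefore at least $\frac14\kappa\log2$ in absolute value.

The final assertion follows from statements 1 and 2 and Fact~\ref{fact:av}.
\end{proof}

\subsection{The backward error}\label{app:backward}

\begin{proof}[Proof of Theorem~\ref{thm:backward}]
\textbf{Formula (statement 1).}
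Let $G=\max_S(e_S(x)-\beta_S(x))$; every term in this maximum is nonnegative. The collection $\{S:\beta_S(x)\ge t\}$ is the union of all balanced subcollections of $\{S:e_S(x)\ge t\}$, so it is balanced. By Fact~\ref{fact:kohlberg}, $x$ is the nucleolus of the game with $v'(N)=v(N)$ and $v'(S)=x(S)+\beta_S(x)+G/2$ on $\cS$. This game satisfies $\norm{v'-v}_\infty\le G/2$.

Conversely, let $\xn(v')=x$ and $\norm{v'-v}_\infty=\delta$. The coalitions whose $v'$-excess is at least that of $S$ form a balanced collection containing $S$. Each has $v$-excess at least $e_S(x)-2\delta$. Hence $G\le2\delta$.

\medskip\noindent\textbf{Upper bound (statement 2).}
Decompose the weights $u$ at $x_\eta$ by Lemma~\ref{lem:circuit}. For each $S$, some summand $c$ has $c_S\ge u_S/M$. Its support is balanced, and every $T$ in it satisfies $u_T\ge c_T\ge u_S/(M\kappa_{n-1})$. Taking logarithms gives $\beta_S(x_\eta)\ge e_S(x_\eta)-2L_n\eta$.

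\medskip\noindent\textbf{Lower bound (statement 3).}
We may assume $\chi:=\chi_{n-1}>1$. Choose a zero--one matrix of order $n-1$ whose inverse has an entry $\pm\chi$ in row $i$. Denote that row by $(\gamma_k)$, and let $B_k\subseteq\{1,\ldots,n-1\}$ be the row supports of the matrix. The functionals $d(B_k)$ are independent on $\cZ$, and $d_i=\sum_k\gamma_kd(B_k)$. Since $\chi>1$, no $B_k$ equals $\{i\}$.

Put weight $1$ on $\{i\}$, weight $\gamma_k$ on $N\setminus B_k$ when $\gamma_k>0$, and weight $-\gamma_k$ on $B_k$ when $\gamma_k<0$. This defines a nonnegative dependency $c$. By independence, every dependency supported within its support is a multiple of $c$.

For $\xi>0$, define $v(N)=0$ and $v(S)=\eta\log(c_S+\xi)$ on $\cS$. Then $x_\eta=0$ by \eqref{eq:stationary}. Take $S$ with $c_S=\chi$. A balanced collection containing $S$ must contain $\{i\}$ or a coalition outside the support of $c$. Thus $\beta_S(0)\le\eta\log(1+\xi)$, and
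\[
\be_v(x_\eta)\ge\frac\eta2\log\frac{\chi+\xi}{1+\xi}.
\]
Let $\xi\to0$. The final assertion follows from Fact~\ref{fact:av}.
\end{proof}

\section{Proofs for convex games}\label{app:convex}

This section proves Theorem~\ref{thm:convex}. For the upper bound, we fix one player and eliminate the others in groups. Eliminating $k$ players will enlarge the error bound by a factor of at most $2^k$.

\subsection{An elimination lemma}

For $f:2^V\to\R$ and $j\in V$, write $f[j]=\min_{X\ni j}f(X)$. Call a pair $(f,\bar f)$ \emph{$\varepsilon$-matched} if both functions are submodular and $|f[j]-\bar f[j]|\le\varepsilon$ for all $j\in V$. Their values on the empty set need not be zero.

\begin{lemma}[Stability of matched pairs]\label{lem:matched}
Let $(f,\bar f)$ and $(g,\bar g)$ be $\varepsilon$-matched on a finite set $V$, and let $d\in\R^V$. Suppose that all the numbers
\[
g(X)-f(X)-d(X),\qquad\bar g(X)-\bar f(X)+d(X)\qquad(\emptyset\ne X\subseteq V)
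\]
lie in one interval of length $\omega$. Then $|d(V)|\le(2^{|V|}-1)(\omega+6\varepsilon)$.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the empty case being trivial. Subtract one constant from $f,\bar f$ and another from $g,\bar g$, so that the smallest value of each pair on nonempty sets is zero. This only translates the interval, which we denote by $[\omega_-,\omega_+]$. Exchanging the pairs and replacing $d$ by $-d$ negates the interval. We may therefore assume $\omega_+\le\omega/2$.

\medskip\noindent\textbf{Choosing the group.}
Number the elements so that $\alpha_j=\min\{f[j],\bar f[j]\}$ is nondecreasing; then $\alpha_1=0$. Let $k$ be the first index with $\alpha_{k+1}>\alpha_k+\varepsilon$, or $k=|V|$ if there is none. Put $C=\{1,\ldots,k\}$. Each $j\in C$ belongs to a set $X$ with $f(X)\le\alpha_k+\varepsilon\le k\varepsilon$, and such a set lies in $C$ by the choice of $k$.

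Choose one such set for each $j\in C$, and repeatedly merge two that intersect. Since $f\ge0$ on nonempty sets, submodularity shows that merging does not increase the sum of the $f$-values. We obtain a partition $X_1,\ldots,X_s$ of $C$ with $s\le k$ and $\sum_lf(X_l)\le k^2\varepsilon$. If $Q$ is a union of $q$ parts, summing $d(X_l)\ge g(X_l)-f(X_l)-\omega/2$ gives
\begin{equation}\label{eq:low}
d(Q)\ge\sum_{X_l\subseteq Q}g(X_l)-k^2\varepsilon-q\omega/2.
\end{equation}
The same construction applies to $(\bar f,\bar g,-d)$, with its own partition of $C$. Taking $Q=C$ in both, and using $g,\bar g\ge0$ on nonempty sets, yields
\begin{equation}\label{eq:dC}
|d(C)|\le k^2\varepsilon+k\omega/2.
\end{equation}
If $Q\ne\emptyset$, then $C\setminus Q$ has at most $k-1$ parts. Applying \eqref{eq:low} to it gives
\begin{equation}\label{eq:up}
d(Q)=d(C)-d(C\setminus Q)\le2k^2\varepsilon+(2k-1)\omega/2.
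\end{equation}
This bound also holds for $Q=\emptyset$.

\medskip\noindent\textbf{Eliminating the group.}
For $T\subseteq V\setminus C$, set $f'(T)=\min_{Q\subseteq C}f(T\cup Q)$, and define $\bar f',g',\bar g'$ likewise. Partial minimization preserves submodularity, and $f'[j]=f[j]$ for $j\notin C$. Thus the new pairs are $\varepsilon$-matched.

If a set $Y$ meets $X_l$, then $f(Y\cup X_l)\le f(Y)+f(X_l)$, and the same holds for $g$. Fix $T\ne\emptyset$. Take a minimizer in the definition of $f'(T)$ and enlarge it to the union $Q$ of the parts it meets. Then $f(T\cup Q)\le f'(T)+k^2\varepsilon$, and \eqref{eq:up} gives
\begin{align*}
g'(T)&\le f(T\cup Q)+d(T)+d(Q)+\omega_+\\
&\le f'(T)+d(T)+\omega_++3k^2\varepsilon+(2k-1)\omega/2.
\end{align*}
Next, enlarge a minimizer for $g'(T)$ to a union $Q$ of parts in the same way. Then $g(T\cup Q)\le g'(T)+\sum_{X_l\subseteq Q}g(X_l)$, and \eqref{eq:low} gives
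\begin{align*}
f'(T)&\le g(T\cup Q)-d(T)-d(Q)-\omega_-\\
&\le g'(T)-d(T)-\omega_-+k^2\varepsilon+k\omega/2.
\end{align*}
Both estimates also hold for $(\bar f',\bar g',-d)$. Hence the hypothesis holds on $V\setminus C$ with length $\omega'=(3k+1)\omega/2+4k^2\varepsilon$.

For $k\ge1$ we have $(3k+1)/2\le2^k$ and $4k^2\le6(2^k-1)$. Writing $\Omega=\omega+6\varepsilon$, we get $\omega'+6\varepsilon\le2^k\Omega$, while \eqref{eq:dC} gives $|d(C)|\le(2^k-1)\Omega$. By induction,
\[
|d(V)|\le(2^k-1)\Omega+(2^{|V|-k}-1)2^k\Omega=(2^{|V|}-1)\Omega.\qedhere
\]
\end{proof}

\subsection{The rate for convex games}

The remaining lower bounds use the following observation.

\begin{lemma}[Dominant coalitions]\label{lem:dominant}
Fix a game. As $\eta\to0^+$, each side of \eqref{eq:pair} equals $1+o(1)$ times its subsum over the coalitions on that side with the largest excess at $\xn$.
\end{lemma}

\begin{proof}
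Since $x_\eta\to\xn$, the excess of any other coalition on that side eventually trails theirs by a fixed positive amount. Its relative weight therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\textbf{Upper bound (statement 1).}
Let $x,y$ lie in the $\varepsilon$-prekernel, put $d=y-x$, and fix $r\in N$. On $V=N\setminus\{r\}$ define $f(X)=-e_X(x)$ and $\bar f(X)=-e_{N\setminus X}(x)$. Define $g,\bar g$ in the same way from $y$. These functions are submodular, with $f[j]=-s_{jr}(x)$ and $\bar f[j]=-s_{rj}(x)$, and similarly for $y$. So both pairs are $\varepsilon$-matched. Lemma~\ref{lem:matched} applies with $\omega=0$ and gives $|d_r|=|d(V)|\le3\cdot2^n\varepsilon$.

\medskip\noindent\textbf{A layered game (statement 2).}
Let $K=\lfloor(n-2)/10\rfloor$, fix $r$, and partially order $V=N\setminus\{r\}$ as follows. There is an element $o$ and there are $K$ layers of ten elements. Each element of a layer lies above $o$ and above all earlier layers. There are no other relations, so any leftover elements are isolated. Write $\dn X$ for the set of elements lying weakly below some member of $X$. For $X\subseteq V$, define
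\[
\varphi(X)=|\dn X|+|\dn X\setminus\{o\}|-|X\setminus\{o\}|,\qquad\varphi(N\setminus X)=\sum_{j\in X}|\dn j|,
\]
and let $v=-\varphi$. Note that $v(\emptyset)=v(N)=0$.

On coalitions without $r$, $\varphi$ is a sum of two coverage functions and a modular function, and every marginal is at least $-1$. On coalitions with $r$ it is modular, and every marginal is at most $-1$. Hence $\varphi$ is submodular and $v$ is convex.

We next check that $\xn=0$. Fix $t$ and let $V_t=\{j\in V:|\dn j|\le t\}$, a downward closed set. Every member of $\mathcal B=\{S\in\cS:\varphi(S)\le t\}$ has the form $X$ or $N\setminus X$ with $X\subseteq V_t$. Moreover, $\mathcal B$ contains $\dn j$ and $N\setminus\{j\}$ for all $j\in V_t$. On $\cZ$,
\[
-d_j=d(N\setminus\{j\}),\qquad d_j=d(\dn j)+\sum_{i\in\dn j\setminus\{j\}}d(N\setminus\{i\}).
\]
Thus, for each $S\in\mathcal B$, the functional $-d(S)$ is a nonnegative combination of the functionals of members of $\mathcal B$. So $\mathcal B$ is balanced, and Fact~\ref{fact:kohlberg} applies.

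Put $y=x_\eta/\eta$ and apply Lemma~\ref{lem:dominant} to the pair $j,r$. Among coalitions containing $r$ but not $j$, the unique minimizer of $\varphi$ is $N\setminus\{j\}$, with value $|\dn j|$. On the other side the minimum is also $|\dn j|$. If $j$ is $o$ or is isolated, it is attained only by $\{j\}$. Then $e^{-y_j}\sim e^{y_j}$, so $y_j\to0$.

If $j$ is in layer $l$, the minimizers are $\dn j$ and $\dn j\setminus\{o\}$. Let $Y_l$ be the sum of $y$ over the first $l$ layers, with $Y_0=0$. Then
\[
e^{-y_j-Y_{l-1}}(1+e^{-y_o})\sim e^{y_j},\qquad\text{so}\qquad2y_j+Y_{l-1}\to\log2.
\]
Summing over the ten elements of the layer gives $Y_l-\log2=-4(Y_{l-1}-\log2)+o(1)$. Therefore $Y_K\to(1-(-4)^K)\log2$. Efficiency gives $y_r+Y_K\to0$, which proves the bound.
\end{proof}

\section{Proofs for contextual-distractor games}\label{app:distractor}

This section proves Theorem~\ref{thm:distractor}. We compare the ELC weights with a mixture of two simple distributions. This places the distractors' payoffs near some Talmud division, and it then remains to identify the amount divided.

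\begin{proof}[Proof of Theorem~\ref{thm:distractor}]
Subtract the additive part of \eqref{eq:game}, so that $v(N)=\bar b$. By symmetry and uniqueness, $x=x_\eta$ pays all useful players the same amount $y$. Write $z_j=-x_j$ for $j\in D$.

Let $x^\circ$ be the payoff described in statement 1. We prove $\norm{x_\eta-x^\circ}_1=O(\eta\,n\log n)$. Letting $\eta\to0$ then shows $x^\circ=\xn$, so statements 1 and 2 both follow. By scaling, assume $\eta=1$, and put $\ell=\log n$.

\medskip\noindent\textbf{Preliminary bounds.}
Extend $u$ by $u_\emptyset=u_N=1$, and let $\mu$ be the distribution on $2^N$ proportional to $u$. By \eqref{eq:pair}, all players have the same membership probability $q$. Conditional on $\cS$ this probability lies in $[1/n,1-1/n]$, and conditional on $\{\emptyset,N\}$ it is $1/2$. Hence $q\in[1/n,1-1/n]$.

For each player $i$, the odds $q/(1-q)$ equal $e^{-x_i}$ times a weighted average of $e^{v(S\cup\{i\})-v(S)}$ over $S\not\ni i$. Marginal contributions are nonnegative for useful players, lie in $[-h_j,0]$ for distractor $j$, and vanish for neutral players. Therefore
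\begin{equation}\label{eq:apriori}
y\ge-\ell,\qquad-\ell\le z_j\le h_j+\ell,\qquad|x_i|\le\ell\ \text{ for neutral }i.
\end{equation}

We have $u_S=\max\{A_S,B_S\}$, where
\[
A_S=e^{-x(S)},\qquad B_S=\mathbf1[|S\cap U|\ge\tau]\,e^{b-h(S\cap D)-x(S)}.
\]
Let $A,B$ be the sums of these weights over $2^N$, and put $\pi=A/(A+B)$. The $\mu$-probability of any event is within a factor $2$ of its probability under the mixture $\pi A_S/A+(1-\pi)B_S/B$. In each component, distractors are included independently. The inclusion probabilities are $\psi(z_j)$ in the first and $\psi(z_j-h_j)$ in the second, where $\psi(s)=1/(1+e^{-s})$.

\medskip\noindent\textbf{Closeness to a Talmud division.}
We claim that, for some $E\in[0,H]$,
\begin{equation}\label{eq:talmud}
\norm{z-t(E)}_\infty=O(\ell).
\end{equation}

\emph{Case 1: $\pi>1-1/(4n)$.} For $j\in D$ we have $1/n\le\mu(j\notin S)\le2\psi(-z_j)+1/(2n)$, so $z_j\le\log(4n)$. By \eqref{eq:apriori}, the claim holds with $E=0$.

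\emph{Case 2: $\pi<1/(4n)$.} Now $1/n\le\mu(j\in S)\le1/(2n)+2\psi(z_j-h_j)$, so $z_j\ge h_j-\log(4n)$. The claim holds with $E=H$.

\emph{Case 3: otherwise.} Both $\log\pi$ and $\log(1-\pi)$ are $O(\ell)$. Let $\gamma_j$ be the point of $[0,h_j]$ nearest to $z_j$, and put $\lambda_j=h_j-\gamma_j$. Since $\log\psi(s)=\min\{s,0\}+O(1)$, the bounds \eqref{eq:apriori} give, for distinct $i,j\in D$,
\begin{align*}
\log\mu(i\in S,\,j\notin S)
&=\log\bigl(\pi\psi(z_i)\psi(-z_j)+(1-\pi)\psi(z_i-h_i)\psi(h_j-z_j)\bigr)+O(1)\\
&=-\min\{\gamma_j,\lambda_i\}+O(\ell).
\end{align*}
Hence \eqref{eq:pair} yields
\begin{equation}\label{eq:garment}
\min\{\gamma_j,\lambda_i\}=\min\{\gamma_i,\lambda_j\}+O(\ell)\qquad(i,j\in D),
\end{equation}
which is trivial for $i=j$. Suppose that the largest of all the numbers $\gamma_j,\lambda_j$ is $\lambda_i$. Then \eqref{eq:garment} reads $\gamma_j=\min\{\gamma_i,h_j-\gamma_j\}+O(\ell)$ for every $j$. The function $s\mapsto s-\min\{\gamma_i,h_j-s\}$ has slope at least one and vanishes at $\min\{\gamma_i,h_j/2\}$. Thus $\gamma_j=\min\{\gamma_i,h_j/2\}+O(\ell)$ for every $j$. If instead the largest number is $\gamma_i$, the same argument gives $\lambda_j=\min\{\lambda_i,h_j/2\}+O(\ell)$. These are the two branches of the Talmud rule, so \eqref{eq:talmud} holds.

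\medskip\noindent\textbf{Identifying the amount (statements 1 and 2).}
Efficiency, \eqref{eq:apriori}, and \eqref{eq:talmud} imply
\begin{equation}\label{eq:efficiency}
py=E+\bar b+O(n\ell).
\end{equation}
They also give $\log A=\sum_{i\in N}\log(1+e^{-x_i})=E+O(n\ell)$. In the factorization
\[
B=e^b\sum_{s=\tau}^p\binom ps e^{-sy}\prod_{j\in D}(1+e^{z_j-h_j})\prod_{i\notin U\cup D}(1+e^{-x_i}),
\]
the sum is $e^{-\tau y+O(n\ell)}$ because $y\ge-\ell$, and both products are $e^{O(n\ell)}$. So $\log B=b-\tau y+O(n\ell)$. Writing $E_0=(pb-\tau\bar b)/(p+\tau)\ge0$ and substituting \eqref{eq:efficiency}, we obtain
\[
\log(A/B)=(1+\tau/p)(E-E_0)+O(n\ell).
\]
Recall that $E^*=\min\{H,E_0\}$. In Case 1, $E=0$ and $A\ge B$, so $E_0=O(n\ell)$. In Case 2, $E=H$ and $A\le B$, so $E_0\ge H-O(n\ell)$. In Case 3, $\log(A/B)=O(\ell)$, so $|E-E^*|\le|E-E_0|=O(n\ell)$. In every case $|E-E^*|=O(n\ell)$.

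It follows that $\norm{z-t(E^*)}_1\le\norm{z-t(E)}_1+|E-E^*|=O(n\ell)$. The useful players contribute a total error of $|py-E^*-\bar b|=O(n\ell)$, and the neutral players at most $n\ell$. Thus $\norm{x-x^\circ}_1=O(n\ell)$.

\medskip\noindent\textbf{Lower bound (statement 3).}
We now let $\eta$ vary. Take $p=\lfloor n/2\rfloor$, $\tau=1$, and $k=n-p-1\ge1$. Let there be $k$ distractors with harm $2$ and one distractor $j_0$ with harm $6$, and set $b=(k+2)(p+1)/p$. Then $b\le H=2k+6$, so $\bar b=0$ and $E^*=k+2$. The Talmud shares $t=t(E^*)$ are $1$ for each small distractor and $2$ for $j_0$. The nucleolus pays $y^*=E^*/p>0$ to each useful player, and $b-y^*=E^*$.

For a coalition $S$ with $s$ useful players and distractor set $T$,
\[
E^*-e_S(\xn)=\min\bigl\{sy^*+t(D\setminus T),\ (s-1)y^*+(h-t)(T)\bigr\},
\]
where the second term is present only if $s\ge1$. Fix $i\in U$ and a small distractor $j$. For the pair $i,j$, the dominant coalitions of Lemma~\ref{lem:dominant} are $\{i\}$ and $D$. For the pair $j_0,j$, they are $D\setminus\{j\}$ on one side and the $p$ coalitions $\{i',j\}$, $i'\in U$, on the other. Hence
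\[
u_{\{i\}}\sim u_D,\qquad u_D\,e^{-z_j/\eta}\sim p\,u_{\{i\}}\,e^{(z_j-2)/\eta}.
\]
The first relation says $b-y=z(D)+o(\eta)$. With efficiency, $py=z(D)$, it gives $z(D)=E^*+o(\eta)$. The second then gives $z_j=1-\frac12\eta\log p+o(\eta)$. Therefore
\[
z_{j_0}=2+\tfrac12k\,\eta\log p+o(\eta),
\]
and $k=\lceil n/2\rceil-1$ completes the proof.
\end{proof}

\end{document}
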